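\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fbar}{\bar f}

\title{Generalised Linear Bandits with Non-Monotone Convex Links:\\ Asymmetry Determines the Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li (2026) showed that Thompson sampling (TS) has Bayesian regret $\tilde O(d^{9/2}\sqrt n)$ on convex ridge losses $f(x)=\ell(\ip{\theta}{x})$ with a non-monotone link, and left open whether non-monotonicity has any real cost. We determine that cost in the standard generalised linear bandit, where the link is known and the action sets are arbitrary and may depend on the history. For every convex Lipschitz link with values in $[1/4,3/4]$ we find the minimax regret up to logarithmic factors. It is attained by least-squares optimism and, in the Bayesian sense, by TS under any tie-breaking. The answer is governed by the \emph{asymmetry} $\kappa$ of the link, the ratio between the slopes of its two branches at equal height: when sublinear, the regret is $\tilde\Theta(d\min\{\kappa,\sqrt d\}\sqrt n)$, with $\kappa$ measured at the scale of the regret per round. Symmetric links are therefore as easy as linear ones, while the worst convex links force regret of order $d^{3/2}\sqrt n$ on every algorithm. The worst-case information ratio of TS for a known convex link is $\tilde\Theta(d^2)$, which answers a question of Bakhtiari, Lattimore and Szepesv\'ari. The upper bounds come from a coding argument that combines random subset sums with integer rounding. The lower bound uses action sets that keep one part of the parameter exactly independent of the observations.
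\end{abstract}

\section{Introduction}

In a generalised linear bandit the learner knows a link $\ell$ and a parameter set $\Theta\subset\R^d$, but not the parameter $\theta\in\Theta$. In round $t=1,\dots,n$ it is shown an action set $K_t\subset\R^d$, picks $X_t\in K_t$, and observes a loss $Y_t\in[0,1]$ with conditional mean $f_\theta(X_t)=\ell(\ip{\theta}{X_t})$. Its regret is
\[
\Reg_n=\sum_{t=1}^n\Big(f_\theta(X_t)-\min_{x\in K_t}f_\theta(x)\Big).
\]
For a linear link the optimal regret is $\tilde\Theta(d\sqrt n)$, even if $K_t$ depends on the history~\cite{DHK08,APS11}. The same rate holds for increasing links whose slope is bounded above and below~\cite{FCGS10,RVR13}. These analyses invert the link: an accurate estimate of $f_\theta(x)$ gives an accurate estimate of $\ip{\theta}{x}$, and linear algebra does the rest.

Inversion fails when the loss measures deviation from a target, as the absolute, squared and newsvendor losses do. Each loss value then has two preimages. Bakhtiari, Lattimore and Szepesv\'ari~\cite{BLS25} analysed Thompson sampling (TS) for monotone convex links on a fixed convex body. They asked whether monotonicity is needed, and how large the information ratio is when the link is known. Li~\cite{Li26} answered the first question qualitatively, with a Bayesian regret bound $\tilde O(d^{9/2}\sqrt n)$ for arbitrary, even unknown, convex links. That paper leaves the second question open and notes that no lower bound specific to non-monotone links was known.

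We ask what a non-monotone link costs the best possible algorithm. The cost turns out to come entirely from the difference in steepness between the two branches, and it never exceeds a factor $\sqrt d$.

\paragraph{Contributions.}
Let $\kappa(\eps)\ge1$ be the largest factor by which one branch of $\ell$ is steeper than the other throughout a range of loss values of length $\eps$ (Definition~\ref{def:kappa}), and put
\begin{equation}\label{eq:psi}
\Psi_n(\ell,d)=\sup_{0<\eps\le\max\ell-\min\ell}\ \min\Big\{n\eps,\ \kappa(\eps)\,d\sqrt n,\ d^{3/2}\sqrt n\Big\}.
\end{equation}
\begin{enumerate}[leftmargin=2em]
\item \textbf{The minimax regret of each convex link (Theorem~\ref{thm:main}).} Up to logarithmic factors the minimax regret is $\Psi_n(\ell,d)$. Optimism attains it for every parameter, and TS attains it for every prior and every tie-breaking rule. No smoothness and no lower bound on the slope are assumed.
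\item \textbf{A length bound for uninformative sequences (Theorem~\ref{thm:length}).} A one-sided version of the eluder dimension is $\tilde O(d)$ for symmetric convex links and $\tilde O(d^2)$ for all convex links. The same proof extends the classical regret bound for generalised linear bandits from monotone to unimodal links (Proposition~\ref{prop:unimodal}).
\item \textbf{Sharp bounds for TS on a fixed convex body (Theorems~\ref{thm:ir} and~\ref{thm:ts}).} For a known convex link the worst-case information ratio is $\tilde\Theta(d^2)$. If tie-breaking may depend on the history, the worst-case Bayesian regret is $\tilde\Theta(d^{3/2}\sqrt n)$.
\end{enumerate}

\paragraph{Related work.}
The closest work is~\cite{Li26}, and we take three ideas from it. Uninformative functions see the other actions in two bands; band membership is a $0$-$1$ mask that can be recovered by rounding; and a very asymmetric V-shaped link supports about $d^2$ mutually uninformative losses. The rounding lemma there needs entrywise error $O(1/d)$ on a whole matrix. Sharp rates require a statement with nearly constant Euclidean error in each row and no control above the diagonal, and we obtain it by a different argument. Counting subset sums is a classical device, used for example in coin weighing~\cite{ER63}. Integrality of the unknown signs has been exploited algorithmically in nearly noiseless phase retrieval~\cite{AHSS17,SZB21}.

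The passage from length bounds to regret follows Russo and Van Roy~\cite{RVR13,RVR14}, who also introduced the information ratio~\cite{RVR16}. Their two-sided eluder dimension is exponential in $d$ for the convex link $\max\{u,0\}$~\cite{DYM21,LKFS22}. For $u^2$, lifting to quadratic features gives eluder dimension $\tilde O(d^2)$~\cite{OVR14} and regret $\tilde O(d^{3/2}\sqrt n)$; we obtain $\tilde O(d\sqrt n)$. For monotone self-concordant links the slope ratio can be removed from the leading term~\cite{FACF20,BARJS25}, whereas the asymmetry cannot.

Lattimore~\cite{Lat21} proves minimax regret $\tilde O(d\sqrt n)$ for convex ridge losses on a fixed convex body, so our minimax lower bound has to use other action sets. Nonlinear ridge bandits on the ball are treated in~\cite{LH21,RHJR24}, and unknown non-monotone links with i.i.d.\ contexts in~\cite{DBG26}. Jin~\cite{Jin26} determines the cost of history-dependent action sets in linear bandits with few actions. Tracking the directions in which the posterior carries information, as we do in Section~\ref{sec:lower}, is also central to the lower bounds of Rajaraman and Han~\cite{RH26} for general convex losses.

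\section{Setting and notation}\label{sec:setting}

A \emph{link} is a non-constant convex $D$-Lipschitz function $\ell:[-1,1]\to[0,1]$, where $D\ge1$. Write $\ell^\star=\min\ell$ and $\osc(\ell)=\max\ell-\ell^\star$. The set $\Theta\subset[-1,1]^d$ is compact. An action $x\in[-1,1]^d$ is \emph{admissible} if $|\ip{\vartheta}{x}|\le1$ for all $\vartheta\in\Theta$. This includes the usual case of two Euclidean unit balls.

An \emph{environment} chooses each $K_t$, a non-empty compact set of admissible actions, as a function of the past actions and observations. It generates $Y_t\in[0,1]$ with mean $f_\theta(X_t)$ conditionally on $\theta$, $X_t$ and the past. All rules are assumed measurable.

\paragraph{Asymmetry.}
The \emph{slopes} of $\ell$ on an interval are the values of $|\ell'|$ at the interior points where the derivative exists.

\begin{definition}[Asymmetry]\label{def:kappa}
Closed intervals $J,J'\subseteq[-1,1]$ form an \emph{opposite pair of height $\eps$} if $\ell$ is strictly decreasing on one of them, strictly increasing on the other, and $\ell(J)=\ell(J')$ has length $\eps$. Set
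\[
\kappa(\eps)=\max\Big\{1,\ \sup_{(J,J')}\frac{\inf_J|\ell'|}{\sup_{J'}|\ell'|}\Big\},\qquad\Gamma(\eps)=\min\{d,\kappa(\eps)^2\},
\]
where the supremum is over such pairs. If there are none, $\kappa(\eps)=1$.
\end{definition}
Shrinking a pair cannot decrease its ratio, so $\kappa$ and $\Gamma$ are non-increasing.

\paragraph{Optimism and Thompson sampling.}
Let $\mathcal L_t(\vartheta)=\sum_{s<t}(f_\vartheta(X_s)-Y_s)^2$ and $\gamma=3+\log n+d\log(3ndD)$, and define
\[
\mathcal C_t=\Big\{\vartheta\in\Theta:\mathcal L_t(\vartheta)\le\min_\Theta\mathcal L_t+\gamma\Big\},\qquad\underline f_t(x)=\min_{\vartheta\in\mathcal C_t}f_\vartheta(x).
\]
\emph{Optimism} plays a minimiser of $\underline f_t$ on $K_t$. When $\theta$ is drawn from a prior, \emph{TS} draws $\theta_t$ from the exact posterior and plays a minimiser of $f_{\theta_t}$ on $K_t$. Its \emph{tie-breaking rule} may depend on the history, on $\theta_t$ and on independent randomness. The Bayesian regret is $\E[\Reg_n]$ with $\theta$ drawn from the prior.

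\paragraph{Regret and information terms.}
Let $(\theta,X)$ be a random pair with $\theta\in\Theta$ and $X$ admissible, let $(\theta',X')$ be an independent copy, and let $\fbar=\E f_\theta$. Put
\[
\Delta=\E[\fbar(X)-f_\theta(X)],\qquad I=\E\big[(f_\theta(X')-\fbar(X'))^2\big].
\]
If $X$ minimises $f_\theta$ on the action set, these are the one-step regret and information of TS used in~\cite{BLS25,Li26}.

\paragraph{Notation.}
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For $\eps\in(0,1]$ let
\[
\Lambda_\eps=\log(edD/\eps),\qquad h_\eps=\frac{\eps}{32\Lambda_\eps},\qquad L=\Lambda_{1/n}.
\]
Note that $h_\eps$ increases with $\eps$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of these logarithms.

\section{Main results}\label{sec:results}

\begin{theorem}[Minimax regret of a convex link]\label{thm:main}
Let $\ell$ be a link, let $d\ge1$ and $n\ge1/\osc(\ell)$, and let $\Psi=\Psi_n(\ell,d)$ be as in~\eqref{eq:psi}.
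\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every $\Theta$ and every environment, optimism has expected regret at most $CL^5\Psi$ for every $\theta\in\Theta$, and TS has Bayesian regret at most $CL^5\Psi$ for every prior and tie-breaking rule. Both regrets are also at most $CL^3d^{3/2}\sqrt n$.
\item Suppose that $d\ge100$ and that $\ell$ takes values in $[1/4,3/4]$. There are a finite set $\Theta$, a prior, and an environment with finite action sets and Bernoulli observations, in which every learner has Bayesian regret at least $c\Psi/L$.
\end{enumerate}
\end{theorem}

The range condition in (b) keeps the noise variance bounded below. The table evaluates $\Psi$ up to constants for some links, rescaled to have range $[1/4,3/4]$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Link & $\kappa(\eps)$ & $\Psi_n(\ell,d)$\\
\hline
monotone, or symmetric about a point & $1$ & $\min\{n,\ d\sqrt n\}$\\
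V-shaped, slope ratio $\kappa$, $\ell(-1)=\ell(1)$ & $\kappa$ & $\min\{n,\ \kappa d\sqrt n,\ d^{3/2}\sqrt n\}$\\
$|u|$ for $u\le0$ and $u^2$ for $u\ge0$ & $\Theta(\eps^{-1/2})$ & $\min\{n,\ (dn)^{2/3},\ d^{3/2}\sqrt n\}$\\
\hline
\end{tabular}
\end{center}
The last row is one fixed link that attains the worst rate for all large $d$ and $n\ge d^5$.

The upper bounds rest on a sequential form of the uninformative configurations of~\cite{Li26}.

\begin{definition}[Uninformative sequences]\label{def:uninf}
Let $\theta_i\in\Theta$, let $x_i$ be admissible and let $v_i\in\R$. The sequence $(\theta_i,x_i,v_i)_{i\le N}$ has \emph{gap $\eps$} if $f_{\theta_i}(x_i)\le v_i-\eps$ for all $i$. It is \emph{$(\eps,\delta)$-uninformative} if in addition
\[
\sum_{j<i}\big(f_{\theta_i}(x_j)-v_j\big)^2\le\delta^2\qquad\text{for all }i\le N.
\]
\end{definition}

\begin{theorem}[Length bound]\label{thm:length}
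Let $\eps\in(0,1]$. Every $(\eps,\delta)$-uninformative sequence has length
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item at most $Cd\Lambda_\eps^2$, if $\delta\le ch_\eps/\kappa(h_\eps)$;
\item at most $Cd^2\Lambda_\eps^2$, if $\delta\le ch_\eps/\sqrt{\Lambda_\eps}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Information ratio for a known link]\label{thm:ir}
For every link, every random pair $(\theta,X)$ as in Section~\ref{sec:setting} and every $\alpha\in(0,1)$,
\[
\Delta\le\alpha+\sqrt{Cd\,\Gamma(h_\alpha)\,\Lambda_\alpha^7\,I}.
\]
For every $d\ge128$ there are a link, a convex body, a prior and a selection of minimisers with $\Delta\ge c/\sqrt d$ and $\Delta^2\ge(d^2-1)I/128$.
\end{theorem}

The upper bound is the new part. A ratio of order $d^2$ can also be read off from~\cite[Proposition~3.5]{Li26}, whose losses apply a common link to affine forms.

\begin{theorem}[TS on a fixed convex body]\label{thm:ts}
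For $d\ge128$ and $n\ge d^4$ there are a link, a convex body $K\ni0$ of diameter at most $\sqrt d$, a finitely supported prior under which $f_\theta$ is $1$-Lipschitz, and a history-dependent tie-breaking rule, such that TS with $K_t\equiv K$ and Bernoulli observations has Bayesian regret at least $cd^{3/2}\sqrt n$.
\end{theorem}

\begin{proposition}[Unimodal links]\label{prop:unimodal}
Let $\ell:[-1,1]\to[0,1]$ decrease on $[-1,u_0]$ and increase on $[u_0,1]$, without being necessarily convex. Suppose that on each of these intervals its difference quotients have absolute value in $[s,\kappa s]$, where $0<s\le\kappa s\le D$. Then the two regrets in Theorem~\ref{thm:main}(a) are at most $CL^{3/2}\kappa d\sqrt n$.
\end{proposition}

By the second row of the table, the factor $\kappa$ is necessary for $\kappa\le\sqrt d$.

\subsection{Proof overview}

\begin{enumerate}[leftmargin=2em,itemsep=1pt]
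\item \emph{Two bands (Section~\ref{sec:bands}).} In an uninformative sequence, $\ip{\theta_i}{x_j}$ is close to one of the two solutions of $\ell(u)=v_j$ whenever $j<i$. Rescaling each column gives a matrix of rank at most $d+1$ that is close to $\{0,1\}$ below the diagonal and lies in $(0,1/2]$ on it.
\item \emph{Decoding (Section~\ref{sec:length}).} Such a matrix lets us recover $N$ random bits, one at a time, from a subset sum of short vectors. If the bands have comparable widths, vectors of dimension $d+1$ suffice and each bit is read modulo one. In general we need one such vector per binary digit of a column, so the dimension is $\tilde O(d^2)$. Entropy then bounds $N$.
\item \emph{Counting (Sections~\ref{sec:ir} and~\ref{sec:regret}).} Random subsampling turns the length bound into a lower bound on squared errors. This gives the information ratio $\tilde O(d\Gamma)$. With confidence radius $\gamma=\tilde O(d)$ it gives regret $\tilde O(d\sqrt{\Gamma n})$.
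\item \emph{Hiding a block (Section~\ref{sec:lower}).} We hide a linear bandit of dimension about $d$ in one of $B\approx\Gamma$ blocks. Each action tests one block on the steep branch and places the others on the shallow branch. Its offsets are chosen so that all blocks predict the same mean loss. The right block is then never identified, and learning is slower by a factor $B$.
\end{enumerate}

\section{Structure of a level set}\label{sec:bands}

\begin{lemma}[Two bands; compare {\cite[Lemma~4.2]{Li26}}]\label{lem:bands}
Let $\eps\in(0,1]$, $h=h_\eps$ and $v\ge\ell^\star+\eps$. There are $a,b\in[-3,3]$ and $\rho_a,\rho_b\in[h/(2D),2]$ such that, for all $u\in[-1,1]$:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item if $\ell(u)\le v-\eps$, then $a+\rho_a\le u\le b-\rho_b$;
\item if $|\ell(u)-v|\le\eps/2$, then $\min\{|u-a|/\rho_a,\ |u-b|/\rho_b\}\le2|\ell(u)-v|/h$;
\item $\rho_a/\rho_b$ and $\rho_b/\rho_a$ are at most $2\kappa(h)$.
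\end{enumerate}
\end{lemma}

The proof (Appendix~\ref{app:a}) finds a range of loss values between $v-\eps$ and $v-\eps/2$ on which both branches are nearly linear. The widths $\rho_a,\rho_b$ are comparable to the lengths of its two preimages. Convexity makes the link at least as steep above that range, which gives (ii).

\section{The length bound}\label{sec:length}

\subsection{Two coding tools}

Throughout this section $\sigma_1,\dots,\sigma_N$ are independent and uniform on $\{0,1\}$.

\begin{lemma}[Sequential decoding]\label{lem:decode}
Let $Q\ge1$, let $y_1,\dots,y_N\in[-Q,Q]^r$, and put $S_i=\sum_{j\le i}\sigma_jy_j$. Suppose that for each $i$ there is a map $\psi_i:\R^r\to\{0,1\}$ such that, with probability at least $9/10$,
\[
\psi_i(s)=\sigma_i\qquad\text{for all $s$ with }\norm{s-S_i}_\infty\le1/Q.
\]
Then $N\le Cr\log(2rQ)$.
\end{lemma}
\begin{proof}
Round every coordinate of every $y_j$ towards zero to a multiple of $1/(NQ)$, and let $\tilde S_i$ be the resulting partial sums. Then $\norm{\tilde S_i-S_i}_\infty\le1/Q$, and $\tilde S_N$ takes at most $(3N^2Q^2)^r$ values. The variables $\tilde S_N,\sigma_{i+1},\dots,\sigma_N$ determine $\tilde S_i$, and $\psi_i(\tilde S_i)=\sigma_i$ with probability at least $9/10$. By Fano's inequality the conditional entropy of $\sigma_i$ given these variables is less than half a bit. The chain rule gives
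\[
N\le r\log_2(3N^2Q^2)+N/2,
\]
which implies the claim.
\end{proof}

\begin{lemma}[Triangular rounding]\label{lem:round}
Let $Q\ge2$ be an integer. Let $z_{ij}=\ip{\phi_i}{y_j}$ for $i,j\le N$, where $\phi_i\in[-1,1]^r$ and $y_j\in[-Q,Q]^r$, and suppose $1/Q\le z_{jj}\le1/2$ for all $j$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\sum_{j<i}\mathrm{dist}(z_{ij},\Z)^2/z_{jj}^2\le1/160$ for all $i$, then $N\le Cr\log^2(2rQ)$.
\item If $\sum_{j<i}\min\{z_{ij}^2/z_{jj}^2,\ (1-z_{ij})^2\}\le c/\log(2rQ)$ for all $i$, then $N\le Cr^2\log^2(2rQ)$.
\end{enumerate}
\end{lemma}

In (b) the errors near $1$ may be far larger than the diagonal entries. Rounding will remove them before they are divided by the diagonal.

\begin{proof}
Both hypotheses pass to subsequences. The decoders below may depend on all the vectors $\phi_i,y_j$, which are not random.

(a) Split the indices into $O(\log Q)$ classes, each with $z_{jj}\in[\lambda,2\lambda)$ for some $\lambda\ge1/Q$, and restrict to one class. For $j<i$ let $e_{ij}$ be $z_{ij}$ minus a nearest integer, so that $\sum_{j<i}e_{ij}^2\le\lambda^2/40$. Then
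\[
\ip{\phi_i}{S_i}-\frac12\sum_{j<i}e_{ij}\equiv\sigma_iz_{ii}+\sum_{j<i}\big(\sigma_j-\tfrac12\big)e_{ij}\pmod1.
\]
The last sum has mean zero and variance at most $\lambda^2/160$. By Chebyshev's inequality its absolute value is less than $\lambda/4$ with probability at least $9/10$. The points $0$ and $z_{ii}$ are at distance at least $\lambda$ in $\R/\Z$. On this event, choosing the one nearer to the left side recovers $\sigma_i$, even if each coordinate of $S_i$ is perturbed by $\lambda/(4r)$. Lemma~\ref{lem:decode}, with $4rQ$ in place of $Q$, bounds the size of the class by $Cr\log(2rQ)$.

(b) It suffices to treat $N\le r^3Q$. Indeed, multiplying $Q$ by a large absolute constant changes only $c$ and $C$ and makes the resulting bound smaller than $r^3Q$. A longer sequence would then have an initial segment violating that bound.

\emph{The mask.} For $j<i$ let $H_{ij}=1$ if $|z_{ij}|/z_{jj}\le|1-z_{ij}|$, and $H_{ij}=0$ otherwise. Let $H_{ii}=1$, and for $j\le i$ define
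\[
e_{ij}=1-z_{ij}-H_{ij},\qquad q_{ij}=H_{ij}z_{ij}/z_{jj}.
\]
Then $|e_{ii}|\le1/2$ and $q_{ii}=1$. For $j<i$, both $e_{ij}^2$ and $q_{ij}^2$ are at most the $j$th summand in the hypothesis.

\emph{The encoding.} The coordinates of $y_j/z_{jj}$ are at most $Q^2$ in absolute value. Truncating their binary expansions gives a set $\mathcal P$ of $O(\log(2rQ))$ integers and digits $\beta_j^{p,k}\in\{-1,0,1\}$ with
\begin{equation}\label{eq:digits}
\Big|\frac{y_{j,k}}{z_{jj}}-\sum_{p\in\mathcal P}2^p\beta_j^{p,k}\Big|\le\frac1{4rN}\qquad(j\le N,\ k\le r).
\end{equation}
Let $\hat y_j$ be the concatenation of the vectors $\beta_j^{p,k}(1,y_j)\in\R^{r+1}$ over all $(p,k)$. Its dimension is $O(r^2\log(2rQ))$ and its entries lie in $[-Q,Q]$. Put $\hat S_i=\sum_{j\le i}\sigma_j\hat y_j$.

\emph{The first rounding.} Take the inner product of block $(p,k)$ of $\hat S_i$ with $(1,-\phi_i)$, and subtract the known number $\frac12\sum_{j\le i}\beta_j^{p,k}e_{ij}$. The result is
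\begin{equation}\label{eq:first}
M^{p,k}+\sum_{j\le i}\big(\sigma_j-\tfrac12\big)\beta_j^{p,k}e_{ij},\qquad\text{where }M^{p,k}=\sum_{j\le i}\sigma_jH_{ij}\beta_j^{p,k}\in\Z.
\end{equation}
Consider the event that all $r|\mathcal P|+1$ sums
\[
\sum_{j<i}\big(\sigma_j-\tfrac12\big)\beta_j^{p,k}e_{ij}\qquad\text{and}\qquad\sum_{j<i}\big(\sigma_j-\tfrac12\big)q_{ij}
\]
have absolute value less than $1/8$. By Hoeffding's inequality it fails with probability at most $2(r|\mathcal P|+1)(2rQ)^{-1/(32c)}$, which is at most $1/10$ for small $c$. Work on this event. The term $j=i$ of the error sum in~\eqref{eq:first} is at most $1/4$ in absolute value. Perturbing each coordinate of $\hat S_i$ by $1/(16r)$ adds at most $1/8$. The total error is less than $1/2$, so rounding recovers every $M^{p,k}$ exactly.

\emph{The second rounding.} By~\eqref{eq:digits}, the number $\sum_{p,k}2^p\phi_{i,k}M^{p,k}$ is within $1/4$ of
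\[
\sum_{j\le i}\sigma_jH_{ij}\frac{z_{ij}}{z_{jj}}=\sigma_i+\frac12\sum_{j<i}q_{ij}+\sum_{j<i}\big(\sigma_j-\tfrac12\big)q_{ij}.
\]
Subtracting the known middle term and rounding recovers $\sigma_i$. Now apply Lemma~\ref{lem:decode} to the vectors $\hat y_j$, with $16rQ$ in place of $Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:length}}

Write $h=h_\eps$ and $u_{ij}=\ip{\theta_i}{x_j}$. In both parts $\delta\le\eps/2$. The gap condition gives $v_j\ge\ell^\star+\eps$, so Lemma~\ref{lem:bands} applies at each level $v_j$.

Fix $j$, let $a,b,\rho_a,\rho_b$ be the corresponding numbers, and put $w=b-a$. Part (i) of the lemma, applied to $u_{jj}$, gives $\rho_a+\rho_b\le w\le6$. If $u_{jj}\le(a+b)/2$, define column $j$ by $z_{ij}=(u_{ij}-a)/w$. Otherwise set $z_{ij}=(b-u_{ij})/w$ and exchange $\rho_a$ and $\rho_b$ below. In either case $z_{ij}=\ip{(\theta_i,1)}{y_j}$ for a vector $y_j\in\R^{d+1}$, and
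\[
\norm{y_j}_\infty\le\frac3w\le\frac{3D}h,\qquad\frac h{12D}\le\frac{\rho_a}w\le z_{jj}\le\frac12.
\]
So Lemma~\ref{lem:round} applies with $r=d+1$ and $Q=\lceil12D/h\rceil$, for which $\log(2rQ)\le C\Lambda_\eps$.

For $i>j$ put $g_{ij}=2|f_{\theta_i}(x_j)-v_j|/h$. By parts (ii) and (iii) of Lemma~\ref{lem:bands}, at least one of
\[
|z_{ij}|\le g_{ij}\frac{\rho_a}w\le g_{ij}z_{jj},\qquad|1-z_{ij}|\le g_{ij}\frac{\rho_b}w\le g_{ij}\min\{1,\,2\kappa(h)z_{jj}\}
\]
holds. Moreover $\sum_{j<i}g_{ij}^2\le4\delta^2/h^2$. The sum in Lemma~\ref{lem:round}(a) is therefore at most $16\kappa(h)^2\delta^2/h^2$, and the sum in Lemma~\ref{lem:round}(b) is at most $4\delta^2/h^2$. The two parts of the theorem follow. \qed

\medskip
We use part (a) when $\kappa(h_\eps)^2\le d$ and part (b) otherwise. Thus for each $\eps\in(0,1]$ there are $\delta\in(0,1]$ and an integer $G\ge1$ such that every $(\eps,\delta)$-uninformative sequence has length at most $G$, and
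\begin{equation}\label{eq:G}
\frac G{\delta^2}\le\frac{Cd\,\Gamma(h_\eps)\,\Lambda_\eps^5}{\eps^2}.
\end{equation}

\section{From the length bound to the information ratio}\label{sec:ir}

\begin{lemma}[Counting]\label{lem:count}
Let $G$ and $\delta$ be as in~\eqref{eq:G}. Every sequence with gap $\eps$ and length $N\ge2G$ satisfies
\[
\mathcal E:=\sum_{i\le N}\sum_{j<i}\big(f_{\theta_i}(x_j)-v_j\big)^2\ge\frac{N^2\delta^2}{4G}.
\]
\end{lemma}
\begin{proof}
Select each index independently with probability $p=2G/N$. Discard a selected index $i$ if its inner sum, restricted to selected $j$, exceeds $\delta^2$. By Markov's inequality the expected number discarded is at most $p^2\mathcal E/\delta^2$. What remains is $(\eps,\delta)$-uninformative. Hence $2G-p^2\mathcal E/\delta^2\le G$, which is the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ir}]
For $\eps\in[\alpha,1]$ let $p_\eps$ be the probability of the event $\{\fbar(X)-f_\theta(X)\ge\eps\}$, and suppose $p_\eps>0$. Draw $N=2G$ independent pairs $(\theta_i,x_i)$ conditioned on this event, and set $v_i=\fbar(x_i)$. The sequence has gap $\eps$, and each term of $\mathcal E$ has expectation at most $I/p_\eps^2$. Lemma~\ref{lem:count} gives $I/p_\eps^2\ge\delta^2/(2G)$. By~\eqref{eq:G} and monotonicity in $\eps$,
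\[
p_\eps\le\frac1\eps\sqrt{Cd\,\Gamma(h_\alpha)\,\Lambda_\alpha^5\,I}.
\]
Now use $\Delta\le\alpha+\int_\alpha^1p_\eps\,d\eps$ and $\log(1/\alpha)\le\Lambda_\alpha$.
\end{proof}

\section{From the length bound to regret under any tie-breaking rule}\label{sec:regret}

\begin{lemma}[Least-squares confidence sets; after \cite{RVR13}]\label{lem:conf}
For every learner and every $\theta\in\Theta$, with probability at least $1-1/n$ the following holds for all $t\le n$: $\theta\in\mathcal C_t$, and $\sum_{s<t}(f_\vartheta(X_s)-f_\theta(X_s))^2\le4\gamma$ for all $\vartheta\in\mathcal C_t$.
\end{lemma}
The short proof is in Appendix~\ref{app:a}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $W_t=f_\theta(X_t)-\underline f_t(X_t)$. Only this one-sided width enters the regret. For optimism, the regret in round $t$ is at most $W_t$ whenever $\theta\in\mathcal C_t$.

For TS, the sets $K_t$ and $\mathcal C_t$ are determined by the history, and given the history $\theta_t$ has the law of $\theta$. Hence $\E\min_{K_t}f_\theta=\E f_{\theta_t}(X_t)$ under any tie-breaking rule. The expected regret in round $t$ is therefore
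\[
\E W_t+\E\big[\underline f_t(X_t)-f_{\theta_t}(X_t)\big]\le\E W_t+\PP(\theta_t\notin\mathcal C_t)\le\E W_t+1/n.
\]
Since $\Psi\ge1$, for both algorithms it suffices to bound $\sum_tW_t$ on the event of Lemma~\ref{lem:conf}.

Fix $\eps\in[1/n,1]$ and let $N$ be the number of rounds with $W_t\ge\eps$. For each such round take $\vartheta_t\in\mathcal C_t$ attaining $\underline f_t(X_t)$. The triples $(\vartheta_t,X_t,f_\theta(X_t))$ form a sequence with gap $\eps$ and $\mathcal E\le4\gamma N$. By Lemma~\ref{lem:count}, \eqref{eq:G} and $\gamma\le CdL$,
\begin{equation}\label{eq:N}
N\le\frac{16G\gamma}{\delta^2}\le\frac{Cd^2L^6\,\Gamma\big(\eps/(32L)\big)}{\eps^2}.
\end{equation}
Integrating over $\eps$ shows that, for every $\eps_1\ge1/n$,
\[
\sum_tW_t\le n\eps_1+\frac{Cd^2L^6\,\Gamma\big(\eps_1/(32L)\big)}{\eps_1}.
\]
With $\Gamma\le d$ and $\eps_1=L^3d^{3/2}/\sqrt n$ this is at most $CL^3d^{3/2}\sqrt n$.

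For the other bound let $\eps_0=2\Psi/n$. If $\eps_0>\osc(\ell)$, every learner has regret at most $n\,\osc(\ell)\le2\Psi$. Otherwise $\eps_0$ lies in the range of the supremum in~\eqref{eq:psi}. As $n\eps_0>\Psi$, this forces $d^2n\Gamma(\eps_0)\le\Psi^2$. The choice $\eps_1=32L\eps_0$ then gives $\sum_tW_t\le CL^5\Psi$.
\end{proof}

\section{The lower-bound family and neutral actions}\label{sec:lower}

Let $d\ge100$, let $1\le B\le d/2$ be an integer, and put $k=d-B\ge50$. The parameters are
\[
\theta=(e_i,\omega)\in\R^B\times\R^k,\qquad i\in[B],\quad\omega\in\Omega=\{\pm k^{-1/2}\}^k.
\]
We call $i$ the \emph{block} and write $f_{i,\omega}$ for $f_\theta$. The prior is uniform and the observations are Bernoulli.

\subsection{Neutral actions}

Suppose the block is uniformly distributed under the current posterior. Let $\xi^i$ be the posterior law of $\omega$ given block $i$, and let $\mu_i$ be its mean. Define
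\[
\Phi^i=2^k\sum_\omega\xi^i(\omega)^2,\qquad M_i=2^k\sum_{\omega,\omega'}\xi^i(\omega)^2\,\xi^i(\omega')\,(\omega-\omega')(\omega-\omega')^\top,
\]
and let $\Phi$ and $M$ be their averages over $i$. Under the prior $\Phi=1$. Always $\tr M_i\le4\Phi^i$ and $\tr M\le4\Phi$.

Let $F_j\subseteq\R^k$ be the orthogonal complement of the span of $\mu_j$, the eigenvectors of $M_j$ with eigenvalue above $128\Phi^j/k$, and the eigenvectors of $M$ with eigenvalue above $128\Phi/k$. Its codimension is at most $1+k/16\le k/8$. For $y\in F_j$ with $\norm y\le1$,
\begin{equation}\label{eq:F}
y^\top M_jy\le128\Phi^j/k,\qquad y^\top My\le128\Phi/k.
\end{equation}
Let $P_j$ be the orthogonal projection onto $F_j$. Call $(j,\omega)$ \emph{good} if $\norm{P_j\omega}^2\ge1/4$, and \emph{bad} otherwise.

\begin{definition}[Neutral actions]\label{def:neutral}
Fix $\eps>0$ and $v\in[1/4,3/4]$. An action $x$ is \emph{neutral for block $j$} if $f_{i,\omega}(x)=g_i(\ip\omega y)$ for all $(i,\omega)$, where $y\in F_j$, $\norm y\le1$, and the functions $g_i:[-1,1]\to[0,1]$ satisfy:
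\begin{enumerate}[label=(N\arabic*),leftmargin=3em]
\item $\sum_\omega\xi^i(\omega)g_i(\ip\omega y)=v$ for every $i$;
\item $g_j$ is $(\eps/4)$-Lipschitz, and $g_i$ is $\eps/(4\sqrt B)$-Lipschitz for $i\ne j$.
\end{enumerate}
\end{definition}

\begin{lemma}[Neutral actions reveal little]\label{lem:neutral}
Suppose the block is uniformly distributed under the current posterior.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item After an action that is neutral for block $j$, the block is still uniformly distributed, and the new potential has conditional expectation at most $\Phi+43\eps^2(\Phi^j+\Phi)/(Bk)$.
\item The bad parameters have posterior probability at most $\sqrt\Phi\,e^{-k/16}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By (N1) the observation is Bernoulli with mean $v$ given any block, so the law of the block does not change. Write $f=f_{i,\omega}(x)$. The weight $\xi^i(\omega)$ is multiplied by $f/v$ with probability $v$, and by $(1-f)/(1-v)$ otherwise. This factor has second moment
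\[
1+\frac{(f-v)^2}{v(1-v)}\le1+\frac{16}3(f-v)^2.
\]
By (N1) and Jensen's inequality, $(f-v)^2\le\mathrm{Lip}(g_i)^2\sum_{\omega'}\xi^i(\omega')\ip{\omega-\omega'}y^2$. Hence, by (N2), the expected increase of $\Phi$ is at most
\[
\frac{16}{3B}\sum_i\mathrm{Lip}(g_i)^2\,y^\top M_iy\le\frac{\eps^2}{3B}\big(y^\top M_jy+y^\top My\big),
\]
and~\eqref{eq:F} gives the claim.

(ii) Let $\Pi$ be the projection onto $F_j^\perp$, let $\omega$ be uniform on $\Omega$, and let $Z$ be an independent standard Gaussian vector. Since $\Pi$ has rank at most $k/8$,
\[
\E e^{k\norm{\Pi\omega}^2/4}=\E e^{\sqrt{k/2}\,\ip{\Pi Z}{\omega}}\le\E e^{\norm{\Pi Z}^2/4}\le2^{k/16}.
\]
By Markov's inequality, the fraction of $\omega\in\Omega$ for which $(j,\omega)$ is bad is at most $2^{k/16}e^{-3k/16}\le e^{-k/8}$. By Cauchy--Schwarz their $\xi^j$-probability is at most $\sqrt{\Phi^j}\,e^{-k/16}$. Average over $j$ and use concavity of the square root.
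\end{proof}

Both lower bounds use the lemma in the same way. Write $\Phi_t$ for the potential at the start of round $t$, and suppose that
\begin{equation}\label{eq:growth}
\E\Phi_{t+1}\le\Big(1+\frac{129\eps^2}{Bk}\Big)\E\Phi_t\quad\text{for all }t,\qquad n\eps^2\le\frac{Bk^2}{2064}.
\end{equation}
Then $\E\Phi_t\le e^{k/16}$ for $t\le n$. By part (ii), in each round the true parameter is bad with probability at most $e^{-k/32}\le1/4$. The same holds for a posterior sample.

\subsection{Proof of Theorem~\ref{thm:main}(b)}

\begin{proposition}[Lower bound from one opposite pair]\label{prop:pair}
Let $\ell$ be a link with values in $[1/4,3/4]$. Suppose $\ell$ is monotone on a closed interval $J$, with slopes in $[s,2s]$, and $\ell(J)$ has length $\eps>0$. If $B\ge2$, suppose also that $(J,J')$ is an opposite pair with slopes at most $2s/\sqrt B$ on $J'$. If $n\eps^2\le Bk^2/2064$, there is an environment with finite action sets in which every learner has Bayesian regret at least $n\eps/128$.
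\end{proposition}
\begin{proof}
After reflecting the link and the actions, we may assume that $\ell$ decreases on $J$. Let $v$ be the midpoint of $\ell(J)$. Let $a\in J$ and, if $B\ge2$, $b\in J'$ be its preimages. With $\tau=\eps/(8s)$, the slope bounds give $[a-2\tau,a+2\tau]\subseteq J$ and $[b-2\tau,b+2\tau]\subseteq J'$.

\emph{The action sets.} For $j\in[B]$ and $\omega\in\Omega$ put $y=P_j\omega$ and $x(j,\omega)=(z,\tau y)$, where $z_i$ solves
\[
\sum_{\omega'}\xi^i(\omega')\,\ell\big(z_i+\tau\ip{\omega'}y\big)=v,
\]
with $z_j\in[a-\tau,a+\tau]$ and $z_i\in[b-\tau,b+\tau]$ for $i\ne j$. On each of these intervals the left side is continuous and strictly monotone in $z_i$, and $v$ lies between its endpoint values. So the solution exists and is unique. The action is admissible. It is neutral for block $j$, with $g_i(u)=\ell(z_i+\tau u)$, because $2s\tau=\eps/4$. In round $t$ the environment computes the posterior from the history and offers
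\[
K_t=\{x(j,\omega):\ \Phi_t^j\le2\Phi_t,\ \omega\in\Omega\}.
\]
At least half of the blocks are offered. By Lemma~\ref{lem:neutral}(i), whatever the learner does, the block stays uniformly distributed and~\eqref{eq:growth} holds.

\emph{The regret.} Suppose the true parameter is $(j,\omega)$ and block $j$ is offered. Consider the action $x(j,\omega)$. Since $\ip{\mu_j}y=0$, Jensen's inequality gives $\ell(z_j)\le v$. Therefore
\[
\min_{K_t}f_{j,\omega}\le\ell\big(z_j+\tau\norm{P_j\omega}^2\big)\le v-\frac\eps8\norm{P_j\omega}^2.
\]
On the other hand, by (N1), the learner's expected loss given the history, its action and the true block is exactly $v$. If the true block is not offered, the regret is still non-negative. So the expected regret in round $t$ is at least
\[
\frac\eps{32}\,\PP(\text{the true block is offered and the true parameter is good})\ge\frac\eps{32}\Big(\frac12-\frac14\Big).\qedhere
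\]
\end{proof}

To deduce the theorem, recall that $\Psi\ge1$. Choose $\eps_0\le\osc(\ell)$ for which $R=\min\{n\eps_0,d\sqrt{n\Gamma(\eps_0)}\}$ is at least $\Psi/2$. Put
\[
\eps_1=R/n\in[1/(2n),\eps_0],\qquad B=\max\{1,\lfloor\Gamma(\eps_0)/2\rfloor\},
\]
so that $\Gamma(\eps_0)/4\le B\le d/2$. If $B\ge2$, then $\kappa(\eps_1)\ge\kappa(\eps_0)>\sqrt B$, so there is an opposite pair $(J,J')$ of height $\eps_1$ with ratio at least $\sqrt B$. If $B=1$, take any interval $J$ on which $\ell$ is strictly monotone and for which $\ell(J)$ has length $\eps_1$.

Over the upper half of $\ell(J)$, convexity puts the slopes on $J$ in $[\eps_1/4,D]$. Cut this half into $m=\lceil C_1L\rceil$ equal pieces, where $C_1$ is a large constant. Since $m>\log_2(8nD)$, over one piece these slopes vary by a factor of at most two. Restrict $J$ and $J'$ to the preimages of that piece, which has length $\eps=\eps_1/(2m)$. Then
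\[
n\eps^2=\frac{R^2}{4m^2n}\le\frac{Bd^2}{m^2}\le\frac{Bk^2}{2064}.
\]
Proposition~\ref{prop:pair} gives regret at least $R/(256m)\ge c\Psi/L$. \qed

\subsection{Proof of Theorem~\ref{thm:ts} and of the lower bound in Theorem~\ref{thm:ir}}

Here the tie-breaking rule takes over the role of the environment. Let $B=\lfloor d/2\rfloor\ge64$ and
\[
\ell(u)=\tfrac14+\tfrac12\max\{-u,\,u/\sqrt B\},\qquad K=[-\tfrac12,\tfrac12]^B\times\{w\in\R^k:\norm w\le\tfrac12\}.
\]
Every point of $K$ is admissible, and every $f_{i,\omega}$ is $1$-Lipschitz with minimum $1/4$, attained at $0$. For $0<\eps\le1/\sqrt B$ put
\[
\tau=\eps/2,\qquad v=\tfrac14+\eps/16,\qquad b=\eps\sqrt B/8\in[2\tau,1/8],
\]
so that $\ell(b)=v$.

If the sample $(j,\omega)$ is bad, play $0$, which leaves the posterior unchanged. If it is good, play $x=(z,\tau y)\in K$ with
\[
y=\lambda P_j\omega,\qquad z_j=-\tau\ip\omega y,\qquad z_i=b-\tau\ip{\mu_i}y\quad(i\ne j),
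\]
where $\lambda\in[0,1]$ is chosen below. Since $\ip{(e_j,\omega)}x=0$, this action minimises the sampled loss.

Let $g_i(u)=\ell(z_i+\tau u)$. For $i\ne j$ the argument stays on the linear right branch, so (N1) and (N2) hold for these blocks. The function $g_j$ is $(\eps/4)$-Lipschitz. The mean in (N1) for block $j$ is continuous in $\lambda$ and equals $1/4$ at $\lambda=0$. At $\lambda=1$, Jensen's inequality bounds it below by
\[
\ell(z_j)=\tfrac14+\tfrac\tau2\norm{P_j\omega}^2\ge v.
\]
Take the smallest $\lambda$ at which it equals $v$. Then $x$ is neutral for block $j$.

Now set $\eps^2=Bk^2/(2064n)$, which is at most $1/B$ for $n\ge d^4$. By induction the sampled block is always uniform, so $\Phi^j$ averages to $\Phi$, and Lemma~\ref{lem:neutral}(i) gives~\eqref{eq:growth}. In each round the sample is thus good with probability at least $3/4$. Given a good sample, the expected regret is $v-1/4=\eps/16$. The Bayesian regret is at least $3n\eps/64\ge cd^{3/2}\sqrt n$, which proves Theorem~\ref{thm:ts}.

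For Theorem~\ref{thm:ir} take $\eps=1/\sqrt B$ and consider the first round. There $\mu_j=0$ and $M_j$ is $2/k$ times the identity, so $F_j=\R^k$ and every parameter is good. The rule above is a selection of minimisers with $\Delta=\eps/16$. Since $\ip\omega y$ has variance at most $1/k$ for fixed $y$, (N1) and (N2) give
\[
I\le\frac1B\cdot\frac{\eps^2}{16k}+\frac{\eps^2}{16Bk}=\frac{\eps^2}{8Bk}.
\]
Hence $\Delta^2\ge BkI/32\ge(d^2-1)I/128$. \qed

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} separates two effects of a non-monotone convex link. Not knowing which branch produced an observation costs only logarithmic factors, because the branch label is an integer and can be removed by rounding. A difference in steepness between the branches costs the factor $\min\{\kappa,\sqrt d\}$, and no algorithm avoids it.

Unimodality cannot be dropped from Proposition~\ref{prop:unimodal}. Take as parameters the indicator vectors of the $3$-subsets of $[d]$, and as actions the same vectors multiplied by $\eps$. A zigzag with three pieces of slopes $\mp1/8$ can equal $1/2$ at $0,\eps,2\eps$ and $1/2-\eps/8$ at $3\eps$. This is the standard hard instance with $\binom d3$ arms~\cite{ACFS02}. For $n\ge Cd^3$ and suitable $\eps$ it forces regret $cd^{3/2}\sqrt n$, although all slopes have the same size.

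The results have three limitations.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item The link is known. With changing action sets, some such assumption is necessary for $\sqrt n$ regret (Proposition~\ref{prop:unknown}). On a fixed convex body it is not. There Theorem~\ref{thm:ts} gives a lower bound for the class of losses in~\cite{Li26}, but our upper bounds do not cover that whole class, because the column rescaling in Section~\ref{sec:length} needs the same two bands in every row.
\item Both regret lower bounds use the history, through the action sets or through an adversarial tie-breaking rule. We do not determine the minimax regret of a very asymmetric link on a fixed non-convex action set, or the regret of TS under a selection fixed in advance.
\item The guarantees are statistical. We make no claim that the confidence sets or the posterior can be handled in polynomial time.
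\end{enumerate}

\appendix

\section{Proofs for Sections~\ref{sec:bands} and~\ref{sec:regret}}\label{app:a}

\begin{proof}[Proof of Lemma~\ref{lem:bands}]
The left and right branches are the parts of $[-1,1]$ on either side of the set of minimisers. Call the right branch \emph{active} if $\ell(1)\ge v-\eps/2$, and the left branch active if $\ell(-1)\ge v-\eps/2$.

Let $V=[v-3\eps/4,v-\eps/2]$. Every level in $V$ is at least $\ell^\star+\eps/4$. By convexity, the slopes of an active branch over $V$ lie in $[\eps/8,D]$ and are non-decreasing in the level. The interval $V$ contains $\lfloor8\Lambda_\eps\rfloor>2\log_2(8D/\eps)$ consecutive pieces of length $h$. On each active branch, the slopes vary by a factor of more than two over at most $\log_2(8D/\eps)$ of them. So there is a piece $V'$ over which the slopes lie in $[s_a,2s_a]$ on the left branch if it is active, and in $[s_b,2s_b]$ on the right branch if it is active. Here $s_a,s_b\le D$ denote the infima of these slopes.

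If the right branch is active, set $b=\max\{u:\ell(u)\le v\}$ and $\rho_b=h/(2s_b)$. Then $\rho_b\ge h/(2D)$, and $\rho_b$ is at most the length of the right preimage of $V'$, hence at most $2$. Treat an active left branch symmetrically. If only the left branch is active, set $b=3$ and $\rho_b=\rho_a$. If only the right branch is active, set $a=-3$ and $\rho_a=\rho_b$. If neither is active, set $a=-3$, $b=3$ and $\rho_a=\rho_b=2$. By symmetry it suffices to check (i) and (ii) on the right.

(i) If the right branch is inactive, then $b-\rho_b\ge1\ge u$. If it is active, the right preimage of $V'$ lies between $u$ and $b$.

(ii) Such a point $u$ is not a minimiser. If it lies on the right branch, that branch is active, and both $u$ and $b$ lie to the right of the preimage of $V'$. Hence
\[
s_b|u-b|\le|\ell(u)-\ell(b)|\le|\ell(u)-v|.
\]
The second inequality holds because either $\ell(b)=v$, or $b=1$ and $\ell(u)\le\ell(b)\le v$. Divide by $s_b\rho_b=h/2$.

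(iii) The widths are equal unless both branches are active. In that case the preimages of $V'$ form an opposite pair of height $h$, so $s_a/(2s_b)$ and $s_b/(2s_a)$ are at most $\kappa(h)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Choose a $1/(ndD)$-net of $\Theta$ in the maximum norm with at most $(3ndD)^d$ points. On admissible actions, every $f_\vartheta$ is within $1/n$ of the loss of a net point. Fix $\vartheta$ and write
\[
g_s=f_\vartheta(X_s)-f_\theta(X_s),\qquad\eta_s=Y_s-f_\theta(X_s),\qquad V_t(\vartheta)=\sum_{s<t}g_s^2.
\]
Then
\[
\tfrac12V_t(\vartheta)-\mathcal L_t(\vartheta)+\mathcal L_t(\theta)=\sum_{s<t}\big(2g_s\eta_s-\tfrac12g_s^2\big).
\]
By Hoeffding's lemma the exponential of this sum is a supermartingale. Apply Ville's inequality and a union bound over the net. Passing from a net point to a general $\vartheta$ changes $\mathcal L_t$ and $V_t$ by at most $2$ each. So with probability at least $1-1/n$,
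\[
\mathcal L_t(\vartheta)-\mathcal L_t(\theta)\ge\tfrac12V_t(\vartheta)-\gamma\qquad\text{for all }t\le n\text{ and }\vartheta\in\Theta.
\]
This gives $\theta\in\mathcal C_t$. For $\vartheta\in\mathcal C_t$ the left side is at most $\gamma$, so $V_t(\vartheta)\le4\gamma$.
\end{proof}

\section{Unimodal links and unknown links}\label{app:b}

\begin{proof}[Proof of Proposition~\ref{prop:unimodal}]
Convexity entered the upper bounds only through Lemma~\ref{lem:bands}. Given $v\ge\ell^\star+\eps$, define active branches and the points $a,b$ as in its proof, and set
\[
\rho_a=\rho_b=\min\{2,\ \eps/(2\kappa s)\}\ge\eps/(2D).
\]
An active branch rises by at least $\eps/2$ over a length of at most $2$. So if some branch is active, the widths equal $\eps/(2\kappa s)$. The upper slope bound gives property (i). The lower slope bound gives property (ii) with right side $2\kappa|\ell(u)-v|/\eps$.

Repeat the proof of Theorem~\ref{thm:length}(a) with these equal widths and $Q=\lceil12D/\eps\rceil$. It gives $G\le Cd\Lambda_\eps^2$ for $\delta=c\eps/\kappa$. By the first inequality in~\eqref{eq:N}, at most $C\kappa^2d^2L^3/\eps^2$ rounds have $W_t\ge\eps$. Integrate from $\eps_1=L^{3/2}\kappa d/\sqrt n$.
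\end{proof}

The last statement is a standard nonparametric construction. It is used only in Section~\ref{sec:discussion}.

\begin{proposition}[An unknown link precludes $\sqrt n$ regret]\label{prop:unknown}
Let $d=1$ and $\Theta=\{1\}$, and suppose the learner knows only that $\ell$ is convex and $1$-Lipschitz with values in $[1/4,3/4]$. There is a sequence of two-point action sets on which every learner has worst-case expected regret at least $cn^{3/5}$ under Bernoulli observations.
\end{proposition}
\begin{proof}
Let $m=\lceil n^{1/5}\rceil$ and draw $\zeta\in\{\pm1\}^m$ uniformly. On the grid $\{j/m:|j|\le m\}$ take the values $3/8+u^2/4$, add $\zeta_j/(8m^2)$ at $j/m$ for $j\ge1$, and interpolate linearly. All second differences are at least $1/(2m^2)-4/(8m^2)=0$, so the link is convex. It also has the required range and Lipschitz constant.

For each $j\in[m]$ offer $\{-j/m,j/m\}$ for $\lfloor n/m\rfloor\le m^4$ rounds, and offer $\{-1,1\}$ in any remaining rounds. In the rounds for $j$, the better action is determined by $\zeta_j$ and the gap is $1/(8m^2)$. Flipping $\zeta_j$ changes the law of the history up to the end of these rounds by at most $1/3$ in relative entropy. By Pinsker's inequality the learner errs in each of them with probability at least $1/4$. The expected regret is at least $m\lfloor n/m\rfloor/(32m^2)\ge cn^{3/5}$.
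\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{APS11} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{AHSS17} A.~Andoni, D.~Hsu, K.~Shi and X.~Sun. Correspondence retrieval. \emph{COLT}, 2017.
\bibitem{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem{BARJS25} A.~Bakhtiari, A.~Ayoub, S.~Robertson, D.~Janz and C.~Szepesv\'ari. Eluder dimension: localise it! \emph{NeurIPS}, 2025. arXiv:2601.09825.
\bibitem{BLS25} A.~Bakhtiari, T.~Lattimore and C.~Szepesv\'ari. Thompson sampling for bandit convex optimisation. \emph{COLT}, PMLR 291:231--263, 2025.
\bibitem{DHK08} V.~Dani, T.~Hayes and S.~Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.
\bibitem{DBG26} D.~Dey, S.~Bhore and A.~Ghosh. Optimal regret for single index bandits. arXiv:2605.09454, 2026.
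\bibitem{DYM21} K.~Dong, J.~Yang and T.~Ma. Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. \emph{NeurIPS}, 2021.
\bibitem{ER63} P.~Erd\H os and A.~R\'enyi. On two problems of information theory. \emph{Publ.\ Math.\ Inst.\ Hungar.\ Acad.\ Sci.}, 8, 1963.
\bibitem{FACF20} L.~Faury, M.~Abeille, C.~Calauz\`enes and O.~Fercoq. Improved optimistic algorithms for logistic bandits. \emph{ICML}, 2020.
\bibitem{FCGS10} S.~Filippi, O.~Capp\'e, A.~Garivier and C.~Szepesv\'ari. Parametric bandits: the generalized linear case. \emph{NeurIPS}, 2010.
\bibitem{Jin26} T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem{Lat21} T.~Lattimore. Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444, 2021.
\bibitem{LH21} T.~Lattimore and B.~Hao. Bandit phase retrieval. \emph{NeurIPS}, 2021.
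\bibitem{LKFS22} G.~Li, P.~Kamath, D.~Foster and N.~Srebro. Understanding the eluder dimension. \emph{NeurIPS}, 2022.
\bibitem{Li26} X.~Li. Thompson sampling for non-monotone convex ridge bandits: monotonicity is not needed for polynomial regret. arXiv:2609.10981, 2026.
\bibitem{OVR14} I.~Osband and B.~Van Roy. Model-based reinforcement learning and the eluder dimension. \emph{NeurIPS}, 2014.
\bibitem{RH26} N.~Rajaraman and Y.~Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
\bibitem{RHJR24} N.~Rajaraman, Y.~Han, J.~Jiao and K.~Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. \emph{Annals of Statistics}, 2024.
\bibitem{RVR13} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem{RVR14} D.~Russo and B.~Van Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39(4), 2014.
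\bibitem{RVR16} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{SZB21} M.~J.~Song, I.~Zadik and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\end{thebibliography}

\end{document}
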